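\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hq}{\widehat q}
\newcommand{\tq}{\widetilde q}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Vio}{\mathrm{Violation}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}.}

\title{A Short Analysis of Generalized Lagrangian Policy Optimization\\ for Safe Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online learning in two-player zero-sum constrained Markov games with unknown independent transitions, adversarial rewards, and stochastic utilities. Ding, Wei, Yang, Wang, and Jovanovi\'c showed that their algorithm UCB-CSAPO has regret and constraint violation $\widetilde O((|X|+|Y|)L\sqrt{T(|A|+|B|)})$ with high probability. We give a short proof of this theorem, for the same algorithm and parameters. The proof tests the optimality condition of the mirror descent step at three points. A strictly feasible point bounds the multiplier, the equilibrium bounds the regret, and the point that the algorithm would choose under zero loss bounds the violation. It needs no stochastic drift theorem, no bound on the path length of the iterates, and no count of epochs. The only inequalities quoted without proof are those of Azuma--Hoeffding and Pinsker.
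\end{abstract}

\section{Introduction}

In safe reinforcement learning (RL), an agent seeks reward in an unknown environment while keeping an expected cost within a budget \citep{altman1999}. Constrained Markov games (MGs) extend this model to competing agents. \citet{ding2023} treated the zero-sum case in which each player controls its own Markov decision process (MDP) and the two players share a budget. Their algorithm, UCB-CSAPO, combines mirror descent on occupancy measures with a Lagrange multiplier and confidence sets for the transitions.

Their analysis has two difficult parts. First, the multiplier is never clipped, so it must be shown to stay small. This is done with a multi-step stochastic drift theorem, followed by a concentration inequality for supermartingales with unbounded increments. Second, the multiplier records the cost of the \emph{next} iterate, whereas the violation is incurred by the \emph{current} one. The difference is bounded by the path length of the iterates, which in turn requires the confidence sets to change rarely. In this work, we replace both parts by short direct arguments.

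\head{Contribution} We prove the main theorem of \citet{ding2023} in full, with explicit constants. Two observations shorten the proof.
\begin{itemize}
\item[(i)] The utility noise on every time interval can be bounded in terms of the \emph{realized} maximum $\Lambda$ of the multiplier, before anything useful is known about $\Lambda$. This gives one pathwise inequality. On the last climb of the multiplier it is a quadratic inequality for $\Lambda$, and on the whole horizon it is the regret bound.
\item[(ii)] The path length is not needed. Against the mean utility, the differences of consecutive iterates telescope. Against the noise, the next iterate can be replaced by a nearby point that does not depend on that noise, and what remains is a martingale.
\end{itemize}
The proof also covers adaptively chosen rewards, all feasible comparators at once, and confidence sets that are refreshed in every episode.

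\head{Related Work} Appendix~\ref{ap.related} gives a fuller comparison and credits each ingredient. The original proof follows \citet{yu2017}, \citet{wei2020}, and \citet{qiu2020}, and we know of no other proof of the theorem. The closest alternative technique is the self-bounding argument of \citet{castiglioni2023}, \citet{germano2023}, and \citet{bernasconi2024}, from which we take the idea of examining an interval on which the multiplier climbs. Those papers study different algorithms, whose dual step uses the current iterate, so the second difficulty does not arise there.

\section{Problem Setup}

We use the model of \citet{ding2023}. There are $T\ge2$ episodes of $L$ steps each. The min-player has a finite state space $X$, a finite action space $A$, and an unknown transition kernel $P_1$. The set $X$ is a disjoint union of layers $X_0,\dots,X_L$, where $X_0$ and $X_L$ are singletons, and $P_1$ leads from each layer to the next. The max-player has $(Y,B,P_2)$ with the same structure.

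In episode $t$, the players choose policies $\pi^t$ and $\mu^t$, and each generates a trajectory in its own MDP. They then observe a reward function $r^t\colon X\times Y\times A\times B\to[0,1]$ and utility functions $g^t\colon X\times A\to[0,1]$ and $h^t\colon Y\times B\to[0,1]$. The utilities have means $g$ and $h$.

We stack the two players into one vector. Let $I$ be the set of nonterminal state-action pairs of both players, so that $|I|\le d:=|X||A|+|Y||B|$. It consists of the $2L$ blocks $X_\ell\times A$ and $Y_\ell\times B$ with $0\le\ell<L$. Let $\mathcal Q\subset\mathbb R^I$ be the set of vectors $u=(u_1,u_2)$ that are a probability distribution on each block. Thus $\|u\|_1=2L$ on $\mathcal Q$. Put $c^t:=(g^t,h^t)$ and $c:=(g,h)$, viewed as vectors in $[0,1]^I$.

The occupancy measure of a policy under a kernel lists the probabilities of visiting each state-action pair. Let $\Delta\subset\mathcal Q$ be the set of pairs of occupancy measures under $(P_1,P_2)$, and let $q^t\in\Delta$ correspond to $(\pi^t,\mu^t)$. The expected total reward of $u\in\Delta$ is
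\[
\ip{u_1\cdot u_2}{r^t}:=\sum_{\ell=0}^{L-1}\ \sum_{(x,a)\in X_\ell\times A}\ \sum_{(y,\beta)\in Y_\ell\times B}u_1(x,a)\,u_2(y,\beta)\,r^t(x,y,a,\beta).
\]

Let $\mathcal F_t$ be generated by the rewards, utilities, and trajectories of episodes $1,\dots,t$. Given $\mathcal F_{t-1}$, the trajectories of episode $t$ follow $(\pi^t,P_1)$ and $(\mu^t,P_2)$. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and these two trajectories. In the model, $c^t$ is drawn afresh, independently of the rewards and of the MDPs. We use only the consequence
\begin{equation}\label{eq.fresh}
\mathbb E[\,c^t\mid\mathcal G_t\,]=c .
\end{equation}

\head{Learning Performance} Fix a budget $b\in(0,2L]$, and call $u\in\Delta$ \emph{feasible} if $\ip{c}{u}\le b$. For $n\le T$, define
\[
\Reg(n,u):=\sum_{t=1}^n\ip{q_1^t\cdot u_2-u_1\cdot q_2^t}{r^t},
\qquad
\Vio(n):=\Big[\sum_{t=1}^n\big(\ip{c^t}{q^t}-b\big)\Big]_+ .
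\]
\citet{ding2023} take $u$ to be the constrained Nash equilibrium $q^\star$ in hindsight, which is feasible by definition. Their sums run over $t=0,\dots,T-1$ with $r^0=0$ and $c^0=0$. Our bounds hold for every $n\le T$, so they cover this convention as well.

\begin{assumption}[Feasibility]\label{as.slater}
Some $\bar q\in\Delta$ satisfies $\ip{c}{\bar q}\le b-\xi$ for a constant $\xi>0$.
\end{assumption}

\section{The UCB-CSAPO Algorithm}

We restate the algorithm of \citet{ding2023} in the stacked notation.

\head{Generalized Lagrangian Mirror Descent Step} The algorithm keeps an estimate $\hq^{\,t}\in\mathcal Q$ and a multiplier $\lambda^t\ge0$. Define $f^t\in\mathbb R^I$ by $\ip{f^t}{u}=\ip{u_1\cdot\hq_2^{\,t}-\hq_1^{\,t}\cdot u_2}{r^t}$ for all $u$. Up to sign, each entry of $f^t$ is an average of rewards, so $\|f^t\|_\infty\le1$. Since $\ip{f^t}{\hq^{\,t}}=0$,
\begin{equation}\label{eq.gap}
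\ip{f^t}{\hq^{\,t}-u}=\ip{\hq_1^{\,t}\cdot u_2-u_1\cdot\hq_2^{\,t}}{r^t}\in[-L,L]\qquad\text{for all }u\in\mathcal Q .
\end{equation}
Let $D(u\,|\,z):=\sum_{i\in I}u(i)\log(u(i)/z(i))$, which agrees with the unnormalized Kullback--Leibler divergence on $\mathcal Q$. Let $\nu\in\mathcal Q$ be uniform on each block. Start from $\hq^{\,0}=\nu$, $\lambda^0=0$, $r^0=0$, and $c^0=0$. With parameters $V,\eta,\theta$ and the sets $K^t$ defined below, the updates are
\begin{align}
\tq^{\,t}&=(1-\theta)\hq^{\,t}+\theta\nu,\notag\\
\hq^{\,t+1}&=\argmin_{z\in K^{t+1}}\ \eta\ip{Vf^t+\lambda^tc^t}{z}+D(z\,|\,\tq^{\,t}),\label{eq.primal}\\
\lambda^{t+1}&=\big[\lambda^t+\ip{c^t}{\hq^{\,t+1}}-b\big]_+ .\label{eq.dual}
\end{align}
The original min-max step separates over the two players, and it becomes \eqref{eq.primal} when the max-player's objective is negated. In episode $t$, the players use $\pi^t(a\,|\,x)\propto\hq_1^{\,t}(x,a)$ and $\mu^t(\beta\,|\,y)\propto\hq_2^{\,t}(y,\beta)$. For the analysis, we also perform the update with $t=T$. Note that $\lambda^1=0$ and $|\lambda^{t+1}-\lambda^t|\le2L$.

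\head{Estimation of Confidence Sets} We describe the min-player; the max-player is symmetric. The episodes are grouped into epochs. Let $N^t(x,a)$ count the visits to $(x,a)$ before the epoch containing episode $t$. Let $\bar P_1^t(\cdot\,|\,x,a)$ be the empirical law of the next state over those visits, or zero if there were none. The set $\mathcal P_1^t$ consists of the layered kernels $\widehat P$ such that, for all $\ell<L$ and $(x,a)\in X_\ell\times A$,
\[
\|\widehat P(\cdot\,|\,x,a)-\bar P_1^t(\cdot\,|\,x,a)\|_1\le\epsilon^t(x,a):=\sqrt{\frac{2|X_{\ell+1}|\log(T|X||A|/\delta)}{\max(1,N^t(x,a))}} .
\]
Here $\delta\in(0,1)$. If $N^t(x,a)=0$, the condition is vacuous, because its left side is $1$ and its right side is at least $\sqrt{2\log4}$.

Let $K^t\subset\mathcal Q$ be the set of pairs of occupancy measures of arbitrary policies under kernels in $\mathcal P_1^t\times\mathcal P_2^t$. It is compact and convex. Indeed, its first factor is the set of marginals $z(x,a)=\sum_{x'}z(x,a,x')$ of the nonnegative unit flows through the layers that satisfy
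\[
\|z(x,a,\cdot)-z(x,a)\bar P_1^t(\cdot\,|\,x,a)\|_1\le\epsilon^t(x,a)\,z(x,a).
\]
It also contains a strictly positive point, since each confidence set contains a kernel of full support. By Lemma~\ref{lem.three}, $\hq^{\,t}$ is therefore strictly positive, and the policies are well defined.

An epoch ends once the number of visits to some pair within the epoch reaches the number of its visits before the epoch. We use only two properties of this rule.
\begin{itemize}
\item[(E1)] The sets $\mathcal P_1^{t+1}$ and $\mathcal P_2^{t+1}$ and their radii are determined by the trajectories of episodes $1,\dots,t$.
\item[(E2)] If the $j$th visit to $i\in I$ occurs in episode $t$, then $\max(1,N^t(i))\ge j/2$.
\end{itemize}
Property (E2) holds because, when episode $t$ starts, the current epoch contains fewer than $\max(1,N^t(i))$ visits to $i$.

\begin{lemma}\label{lem.conf}
With probability at least $1-2\delta$, we have $P_1\in\mathcal P_1^t$ and $P_2\in\mathcal P_2^t$, and hence $\Delta\subset K^t$, for all $1\le t\le T+1$.
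\end{lemma}

This lemma is standard. Its proof is in Appendix~\ref{ap.prob}.

\section{Performance Guarantees}

To state the bounds, put
\[
\iota:=\log\frac{3LdT^3}{\delta},\qquad R:=L\sqrt{2T\iota},\qquad H:=\frac{L^2\sqrt T}{\xi},\qquad S:=|X|\sqrt{|A|}+|Y|\sqrt{|B|}.
\]

\begin{theorem}[Regret and Constraint Violation]\label{thm.main}
Under Assumption~\ref{as.slater}, run UCB-CSAPO with $V=L\sqrt T$, $\eta=1/(TL)$, and $\theta=1/T$. With probability at least $1-3\delta$, for every $n\le T$ and every feasible $u$,
\[
\Reg(n,u)\le8SR+\sqrt{2\iota}\,(2H+19R),
\qquad
\Vio(n)\le8SR+5H+42R .
\]
In particular, for $p\in(0,1)$ and $\delta=p/(2T)$, with probability at least $1-p$,
\[
\Reg(n,q^\star),\ \Vio(n)\ \le\ \widetilde O\big((|X|+|Y|)\,L\sqrt{T(|A|+|B|)}\big)\qquad\text{for all }n\le T.
\]
\end{theorem}

The second statement is the main theorem of \citet{ding2023}, with their choice of $\delta$. It follows from the first because $3\delta\le p$, $S\le(|X|+|Y|)\sqrt{|A|+|B|}$, and $L\le|X|+|Y|$. As in their proof, $\widetilde O$ hides logarithmic factors and the constant $1/\xi$. Their bound on the multiplier also contains a multiple of $H$, which they absorb in the same way. Their hypothesis $T\ge\max(|X||A|,|Y||B|)$ implies ours, $T\ge2$. We prove the first statement in Appendix~\ref{ap.main}.

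\section{Concluding Remarks}

We have derived the guarantees of UCB-CSAPO from one optimality condition and one event of high probability, on which the argument is deterministic. Since only (E1) and (E2) are used, the theorem also holds when the confidence sets are refreshed after every episode. Since only \eqref{eq.fresh} is used, the rewards may depend on the past. Appendix~\ref{ap.side} treats separate budgets for the two players. The proof relies on a strictly feasible point, and we have not tried to extend it to the weaker multiplier condition of \citet{wei2020} and \citet{qiu2020}.

\newpage
\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{Related Work}\label{ap.related}

\noindent\textbf{Drift analysis}. The one-step inequality \eqref{eq.step} below is the drift-plus-penalty inequality of \citet{yu2017} and \citet{wei2020}, which \citet{qiu2020} and \citet{ding2023} also use. The table shows where our proof departs from that of \citet{ding2023}.

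\begin{center}\small
\begin{tabular}{p{0.16\textwidth}p{0.43\textwidth}p{0.31\textwidth}}
\toprule
Task & \citet{ding2023} & This paper\\
\midrule
Multiplier & Conditional drift over windows of length $\sqrt T$, then the drift theorem of \citet{yu2017} & Lemma~\ref{lem.interval} at $\bar q$\\[3pt]
Regret & A further tail bound for supermartingales with unbounded increments & Lemma~\ref{lem.interval} at $q^\star$\\[3pt]
Violation & Path length within epochs, jumps between epochs, and a count of epochs & Telescoping and one martingale\\[3pt]
Estimation & A recursion over layers & A coupling\\
\bottomrule
\end{tabular}
\end{center}

The original path-length bound also uses the mixed point $\tq^{\,t}$ as a comparator, although that point need not lie in $K^{t+1}$. We use its projection onto $K^{t+1}$, so the issue does not arise.

\head{Self-bounding multipliers} \citet{castiglioni2023}, \citet{germano2023}, and \citet{bernasconi2024} bound the multiplier by comparing interval regret bounds for a primal and a dual learner. The version for constrained MDPs \citep{germano2023} argues by contradiction between two thresholds. It uses Euclidean projections, a cap on the multiplier, and a lower bound on $\xi$ in terms of $T$, and its multiplier bound is quadratic in $1/\xi$. Our argument is direct, uses one threshold, and is linear in $1/\xi$. More recent work removes strict feasibility by designing new algorithms \citep{yu2026a,yu2026b}. The first of these papers also uses a noise bound that scales with the realized dual weights. None of these results concerns the updates \eqref{eq.primal}--\eqref{eq.dual}.

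\head{Standard ingredients} Lemma~\ref{lem.conf} follows \citet{weissman2003} and \citet{jaksch2010}. Lemma~\ref{lem.est} is due to \citet{rosenberg2019}, and the coupling in its proof is a form of the simulation lemma \citep{kearns2002}. Lemma~\ref{lem.three} is the three-point inequality of \citet{chen1993}. Mixing with the uniform distribution to obtain bounds on every interval goes back to \citet{herbster1998}. The union bound over truncation levels is a form of the usual peeling device. The use of $w^t$ below is a leave-one-out argument in the spirit of \citet{bousquet2002}.

\section{Proof of Theorem~\ref{thm.main}}\label{ap.main}

We will use that $\iota\ge2$, that $R=V\sqrt{2\iota}\ge2V\ge2L$, and that $H=VL/\xi$. Define
\[
\Lambda:=\max_{1\le t\le T+1}\lambda^t,\qquad
w^t:=\argmin_{z\in K^{t+1}}D(z\,|\,\tq^{\,t}),\qquad
e^t(i):=\min(1,\epsilon^t(i)).
\]
Thus $w^t$ is the result of \eqref{eq.primal} under zero loss. Let $v^t\in\{0,1\}^I$ mark the pairs visited in episode $t$. The next lemma, proved in Appendix~\ref{ap.prob}, contains all the concentration that we need beyond Lemma~\ref{lem.conf}.

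\begin{lemma}\label{lem.event}
With probability at least $1-\delta$, for all $1\le s\le n\le T$, all $i\in I$, and all integers $1\le k\le2LT$,
\begin{align}
\sum_{t=s}^n\min(\lambda^t,k)\,\big(c^t(i)-c(i)\big)&\le k\sqrt{2T\iota},\label{eq.a}\\
\sum_{t=1}^n\ip{c^t-c}{\hq^{\,t}-w^t}&\le4R,\label{eq.b}\\
\sum_{t=1}^T\ip{q^t-v^t}{e^t}&\le2R.\label{eq.c}
\end{align}
\end{lemma}

Let $\mathcal E$ be the event that the conclusions of Lemmas~\ref{lem.conf} and~\ref{lem.event} both hold. It has probability at least $1-3\delta$, and we work on it from now on.

\head{Regret Analysis} We first pass from the true occupancy measures to their estimates. The proof is in Appendix~\ref{ap.est}.

\begin{lemma}\label{lem.est}
On $\mathcal E$, we have $\sum_{t=1}^T\|q^t-\hq^{\,t}\|_1\le8SR$.
\end{lemma}

The rest follows from the optimality condition of \eqref{eq.primal}. By Lemma~\ref{lem.three} and $\eta^{-1}=LT$, every $u\in K^{t+1}$ satisfies
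\begin{equation}\label{eq.opt}
\ip{Vf^t+\lambda^tc^t}{\hq^{\,t+1}-u}\le LT\,\big(D(u\,|\,\tq^{\,t})-D(u\,|\,\hq^{\,t+1})-D(\hq^{\,t+1}\,|\,\tq^{\,t})\big).
\end{equation}
Summing \eqref{eq.opt} over an interval gives the first lemma below, and choosing $u=\bar q$ in it gives the second. Both are proved in Appendix~\ref{ap.interval}.

\begin{lemma}\label{lem.interval}
On $\mathcal E$, for all $u\in\Delta$ and $1\le s\le n\le T$,
\[
\frac{(\lambda^{n+1})^2-(\lambda^s)^2}{2}+V\sum_{t=s}^n\ip{f^t}{\hq^{\,t}-u}
\le\big(\ip cu-b\big)\sum_{t=s}^n\lambda^t+2R\Lambda+5R^2 .
\]
\end{lemma}

\begin{lemma}\label{lem.dual}
On $\mathcal E$, we have $\Lambda\le H+7R$.
\end{lemma}

Now let $u$ be feasible. The $t$th term of $\Reg(n,u)$ is linear in $q^t$, with coefficients in $[-1,1]$. By \eqref{eq.gap}, replacing $q^t$ by $\hq^{\,t}$ turns that term into $\ip{f^t}{\hq^{\,t}-u}$. We apply Lemma~\ref{lem.est}, then Lemma~\ref{lem.interval} with $s=1$ and $\lambda^1=0$, and then Lemma~\ref{lem.dual}:
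\begin{align*}
\Reg(n,u)&\le8SR+\sum_{t=1}^n\ip{f^t}{\hq^{\,t}-u}\\
&\le8SR+\frac RV(2\Lambda+5R)\ \le\ 8SR+\sqrt{2\iota}\,(2H+19R).
\end{align*}

\head{Constraint Violation Analysis} Choosing $u=w^t$ in \eqref{eq.opt} leads to the last lemma, proved in Appendix~\ref{ap.viol}.

\begin{lemma}\label{lem.viol}
On $\mathcal E$, we have $\sum_{t=1}^n\big(\ip{c^t}{\hq^{\,t}}-b\big)\le5\Lambda+7R$ for all $n\le T$.
\end{lemma}

Since $\|c^t\|_\infty\le1$, Lemmas~\ref{lem.est}, \ref{lem.viol}, and~\ref{lem.dual} give
\[
\Vio(n)\le8SR+5\Lambda+7R\le8SR+5H+42R.
\]
This proves Theorem~\ref{thm.main}. \qed

\section{Proofs of Lemma~\ref{lem.conf} and Lemma~\ref{lem.event}}\label{ap.prob}

\begin{proof}[Proof of Lemma~\ref{lem.conf}]
Attach to each $(x,a)\in X_\ell\times A$ an i.i.d.\ sequence with law $P_1(\cdot\,|\,x,a)$, whose $j$th element is the next state at the $j$th visit. Then $\bar P_1^t(\cdot\,|\,x,a)$ is the empirical law of the first $N^t(x,a)\le T$ elements. Put $m=|X_{\ell+1}|$ and $\gamma=\delta/(T|X||A|)\le1/4$. There is nothing to prove if $m=1$ or $N^t(x,a)=0$.

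Let $m\ge2$, and fix a sample size $1\le N\le T$. The $\ell_1$ error of the empirical law is a maximum over $2^m$ sign vectors. Each sign vector gives an average of $N$ independent centered variables with values in an interval of length $2$. By Lemma~\ref{lem.azuma}, the error exceeds $\sqrt{2m\log(1/\gamma)/N}$ with probability at most $(2\gamma)^m\le4\gamma^2\le\gamma$. A union bound over $(x,a)$ and $N$ gives failure probability at most $\delta$. The same holds for the max-player.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.event}]
The variables $\lambda^t,\hq^{\,t},\tq^{\,t},q^t,e^t$ are $\mathcal F_{t-1}$-measurable. By (E1), $w^t$ is $\mathcal G_t$-measurable. So \eqref{eq.fresh} shows that the summands in \eqref{eq.a} and \eqref{eq.b} have mean zero given $\mathcal G_t$, and hence given $\mathcal F_{t-1}$. The summands in \eqref{eq.c} also have mean zero given $\mathcal F_{t-1}$, because $\mathbb E[v^t\mid\mathcal F_{t-1}]=q^t$.

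The three kinds of summands are $\mathcal F_t$-measurable and bounded in absolute value by $k$, $4L$, and $2L$, respectively. By Lemma~\ref{lem.azuma}, each inequality fails with probability at most $e^{-\iota}$. There are at most $2LdT^3+T+1\le3LdT^3=\delta e^{\iota}$ inequalities.
\end{proof}

\section{Proof of Lemma~\ref{lem.est}}\label{ap.est}

The vector $\hq_1^{\,t}$ is the occupancy measure of $\pi^t$ under some $\widehat P\in\mathcal P_1^t$. Since also $P_1\in\mathcal P_1^t$, the two kernels are within total variation distance $e^t(x,a)$ at $(x,a)$.

Run $\pi^t$ under both kernels, using the same actions and maximally coupled transitions until the two runs separate. They reach $(x,a)$ without having separated with probability at most $q_1^t(x,a)$. So they ever separate with probability at most $\sum_{x,a}q_1^t(x,a)e^t(x,a)$. On each of the $L$ blocks, the $\ell_1$ distance between $q_1^t$ and $\hq_1^{\,t}$ is at most twice this probability. Adding the two players and using \eqref{eq.c},
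\[
\sum_{t=1}^T\|q^t-\hq^{\,t}\|_1\le2L\sum_{t=1}^T\ip{q^t}{e^t}\le4LR+2L\sum_{t=1}^T\ip{v^t}{e^t}.
\]

By (E2), the $j$th visit to $(x,a)\in X_\ell\times A$ adds at most $2\sqrt{|X_{\ell+1}|\iota/j}$ to the last sum. Let $C(x,a)$ be the total number of visits to $(x,a)$. These numbers sum to $T$ on each block. By the Cauchy--Schwarz inequality, the min-player contributes at most
\[
\sum_{\ell=0}^{L-1}\ \sum_{(x,a)\in X_\ell\times A}4\sqrt{|X_{\ell+1}|\,\iota\,C(x,a)}
\le4\sqrt{|A|T\iota}\,\sum_{\ell=0}^{L-1}\sqrt{|X_\ell||X_{\ell+1}|}\le4|X|\sqrt{|A|T\iota}.
\]
The max-player is symmetric, so $\sum_t\ip{v^t}{e^t}\le4S\sqrt{T\iota}$. Since $2L\le S$, the total is at most $4LR+4\sqrt2\,SR\le8SR$. \qed

\section{Proofs of Lemma~\ref{lem.interval} and Lemma~\ref{lem.dual}}\label{ap.interval}

\begin{proof}[Proof of Lemma~\ref{lem.interval}]
On $\mathcal E$ we have $u\in K^{t+1}$, so \eqref{eq.opt} applies. We add three elementary estimates to it. First, squaring \eqref{eq.dual} gives
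\[
\tfrac12\big((\lambda^{t+1})^2-(\lambda^t)^2\big)\le\lambda^t\big(\ip{c^t}{\hq^{\,t+1}}-b\big)+2L^2 .
\]
Second, let $\rho=\|\hq^{\,t+1}-\tq^{\,t}\|_1$. From $\|\hq^{\,t}-\tq^{\,t}\|_1\le4L/T$ and Lemma~\ref{lem.pinsker},
\[
V\ip{f^t}{\hq^{\,t}-\hq^{\,t+1}}\le\frac{4LV}{T}+V\rho\le4L^2+\frac{V^2}{T}+\frac{T\rho^2}{4}\le5L^2+LT\,D(\hq^{\,t+1}\,|\,\tq^{\,t}).
\]
Third, $\tq^{\,t+1}\ge(1-\theta)\hq^{\,t+1}$ and $\theta=1/T\le1/2$ give
\[
LT\,\big(D(u\,|\,\tq^{\,t+1})-D(u\,|\,\hq^{\,t+1})\big)\le2L^2T\log\frac1{1-\theta}\le4L^2 .
\]
The sum of \eqref{eq.opt} and these three estimates is
\begin{multline}\label{eq.step}
\tfrac12\big((\lambda^{t+1})^2-(\lambda^t)^2\big)+V\ip{f^t}{\hq^{\,t}-u}\\
\le\lambda^t\big(\ip{c^t}{u}-b\big)+LT\,\big(D(u\,|\,\tq^{\,t})-D(u\,|\,\tq^{\,t+1})\big)+11L^2 .
\end{multline}

Sum \eqref{eq.step} over $t=s,\dots,n$. Every entry of $\tq^{\,s}$ is at least $1/(dT)$, so the divergence terms telescope to at most $2L^2T\log(dT)\le R^2$. The constants add up to at most $11L^2T\le3R^2$.

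It remains to replace $c^t$ by $c$. Since $\Lambda\le2LT$ and \eqref{eq.a} holds for all levels at once, we may take $k=\max(1,\lceil\Lambda\rceil)$. For this level, $\min(\lambda^t,k)=\lambda^t$ for every $t$. Multiply \eqref{eq.a} by $u(i)\ge0$ and sum over $i$:
\[
\sum_{t=s}^n\lambda^t\ip{c^t-c}{u}\le2L(\Lambda+1)\sqrt{2T\iota}=2R(\Lambda+1)\le2R\Lambda+R^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.dual}]
We may assume that $\Lambda>H+2L$. Choose $m\le T+1$ with $\lambda^m=\Lambda$, and let $s-1$ be the last index before $m$ at which the multiplier is at most $H$. It exists because $\lambda^1=0$. Then $\lambda^s\le H+2L$, so $s<m$. Also $\xi\lambda^t>VL$ for $s\le t<m$.

Apply Lemma~\ref{lem.interval} with $u=\bar q$ and $n=m-1$. By \eqref{eq.gap} and Assumption~\ref{as.slater},
\[
\frac{\Lambda^2-(H+2L)^2}{2}\le\sum_{t=s}^{m-1}(VL-\xi\lambda^t)+2R\Lambda+5R^2\le2R\Lambda+5R^2 .
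\]
Hence $(\Lambda-2R)^2\le(H+2L)^2+14R^2$, and $\Lambda\le H+2L+6R\le H+7R$.
\end{proof}

\section{Proof of Lemma~\ref{lem.viol}}\label{ap.viol}

Take $u=w^t$ in \eqref{eq.opt}. By the definition of $w^t$, we have $D(w^t\,|\,\tq^{\,t})\le D(\hq^{\,t+1}\,|\,\tq^{\,t})$. Together with Lemma~\ref{lem.pinsker}, this gives
\begin{align*}
\frac T4\,\|w^t-\hq^{\,t+1}\|_1^2\le LT\,D(w^t\,|\,\hq^{\,t+1})
&\le\ip{Vf^t+\lambda^tc^t}{w^t-\hq^{\,t+1}}\\
&\le(V+\Lambda)\,\|w^t-\hq^{\,t+1}\|_1 .
\end{align*}
Thus $\|w^t-\hq^{\,t+1}\|_1\le4(V+\Lambda)/T$, whether or not the confidence set has changed. Now write
\begin{align*}
\ip{c^t}{\hq^{\,t}}-b={}&\big(\ip{c^t}{\hq^{\,t+1}}-b\big)+\ip{c}{\hq^{\,t}-\hq^{\,t+1}}\\
&+\ip{c^t-c}{\hq^{\,t}-w^t}+\ip{c^t-c}{w^t-\hq^{\,t+1}},
\end{align*}
and sum over $t=1,\dots,n$. By \eqref{eq.dual}, the first term is at most $\lambda^{t+1}-\lambda^t$, so it sums to at most $\Lambda$. The second telescopes to at most $2L$. The third sums to at most $4R$ by \eqref{eq.b}. The fourth sums to at most $4(V+\Lambda)$, because $\|c^t-c\|_\infty\le1$. The total is at most $5\Lambda+2L+4V+4R\le5\Lambda+7R$. \qed

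\section{Constrained MGs with Side Constraints}\label{ap.side}

\citet{ding2023} also consider separate constraints $\ip{g}{u_1}\le b_1$ and $\ip{h}{u_2}\le b_2$, where $b_1,b_2\in(0,L]$ and $\bar q$ satisfies each constraint with slack $\xi$. Each player updates its own multiplier as in \eqref{eq.dual}, and $\lambda^tc^t$ in \eqref{eq.primal} becomes $(\lambda_1^tg^t,\lambda_2^th^t)$. Theorem~\ref{thm.main} then holds for the regret and for each player's violation, with the same constants. The proof needs three changes.

First, set $\Lambda=\max_t\|\lambda^t\|_2$. This norm changes by at most $2L$ per episode. In \eqref{eq.a}, use the multiplier of the player who owns $i$, and state \eqref{eq.b} separately for each player's coordinates. There are still at most $3LdT^3$ inequalities.

Second, square both dual updates and add them. Lemma~\ref{lem.interval} then holds with squared norms on the left, and the first term on its right becomes
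\[
\sum_{t=s}^n\Big(\lambda_1^t\big(\ip g{u_1}-b_1\big)+\lambda_2^t\big(\ip h{u_2}-b_2\big)\Big).
\]
This is nonpositive for feasible $u$, and it is at most $-\xi\sum_t\|\lambda^t\|_2$ for $u=\bar q$. Lemma~\ref{lem.dual} and the regret bound follow as before.

Third, apply the four-term decomposition of Appendix~\ref{ap.viol} to each player's coordinates.

\section{Supporting Lemmas}

\begin{lemma}[\citealp{hoeffding1963,azuma1967}]\label{lem.azuma}
Let $Z_1,\dots,Z_N$ be martingale differences, each with values in a fixed interval of length $2a$. For every $\kappa>0$, we have $\mathbb P\big(\sum_jZ_j>a\sqrt{2N\kappa}\big)\le e^{-\kappa}$.
\end{lemma}

\begin{lemma}\label{lem.pinsker}
For $u,z\in\mathcal Q$, we have $D(u\,|\,z)\ge\|u-z\|_1^2/(4L)$.
\end{lemma}
\begin{proof}
By Pinsker's inequality \citep{cover2006}, the divergence between two probability distributions is at least half their squared $\ell_1$ distance. Apply this on each of the $2L$ blocks, and use the Cauchy--Schwarz inequality.
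\end{proof}

\begin{lemma}\label{lem.three}
Let $K\subset\mathcal Q$ be a compact convex set containing a strictly positive point. Let $\tq\in\mathcal Q$ be strictly positive, and let $\psi\in\mathbb R^I$. Then $\ip\psi\cdot+D(\cdot\,|\,\tq)$ has a unique minimizer $z$ on $K$. This minimizer is strictly positive, and
\[
\ip{\psi}{z-u}\le D(u\,|\,\tq)-D(u\,|\,z)-D(z\,|\,\tq)\qquad\text{for all }u\in K .
\]
\end{lemma}
\begin{proof}
The objective is continuous and strictly convex, so $z$ exists and is unique. If $z$ had a zero entry, the derivative at $z$ toward a strictly positive point of $K$ would be $-\infty$, contradicting minimality. First-order optimality now gives $\ip{\psi}{z-u}\le\ip{\log z-\log\tq}{u-z}$. By the definition of $D$, the right side equals $D(u\,|\,\tq)-D(u\,|\,z)-D(z\,|\,\tq)$.
\end{proof}

\end{document}
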